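# Shapley Flow Without Histories: A Uniqueness Theorem on Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley Flow distributes a change in a model's prediction over the edges of a causal graph. Its uniqueness theorem relies on payoffs that depend on the order in which messages are sent, and on an efficiency axiom that prescribes an average over those orders. When only the payoffs of causal models are allowed, the axioms have many solutions. We prove uniqueness on causal models. Shapley Flow is the only rule that satisfies efficiency, boundary consistency, symmetry, monotonicity, and irrelevance of ignored inputs. These five axioms are independent, mention no ordering, and do not include linearity. We also show that the original axioms, together with symmetry and nonnegativity, force every rule to approach Shapley Flow at rate $1/n$ when $n$ ignored inputs are attached to each feature. This rate is optimal.

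## 1 Introduction

When features cause one another, a prediction can be explained by assigning credit to the edges of their causal graph. Wang, Wiens and Lundberg (2021) introduced Shapley Flow for this purpose. It updates the edges in a random depth-first order and records the resulting changes in the output. Their main theorem characterizes it by efficiency, linearity, dummy, and boundary consistency.

Consider two risk factors that both raise a patient's blood pressure. A risk score reads one of the factors and two measurements of blood pressure, and it never decreases in any of them. In the instance of Section 4.1, Shapley Flow gives one measurement credit $1/8$. Another rule gives it $-1/4$, although that rule is also efficient, linear, symmetric, and boundary consistent, and gives nothing to ignored inputs. What principle selects the first answer?

The existing theorem does not settle this. It concerns arbitrary payoff functions on histories of messages. For such payoffs, its efficiency axiom specifies the uniform average over a set of histories that turns out to be the depth-first ones. The basis games in its proof distinguish complete histories from one another, which no model does. On models, depth-first search in any one fixed order satisfies all four axioms.

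We therefore state the axioms on models and derive the random depth-first order from them. Our contributions are as follows.

- We characterize Shapley Flow on causal models by five independent axioms, with no linearity and no reference to histories (Theorem 1).
- We bound the distance from Shapley Flow of every rule that satisfies the original axioms, symmetry, and nonnegativity. The bound has the optimal order in the number of ignored inputs (Theorem 2).
- We introduce a proof technique in which ignored inputs reveal which path is being updated, and monotonicity converts this information into bounds on edge credits.

## 2 Problem Setup & Background

### 2.1 Models and Boundaries

A *graph* $G$ is a finite directed acyclic graph with a source $s$ and a sink $t\ne s$, in which every node lies on an $s$–$t$ path. The other nodes are *features*. Edges have distinct integer labels. Parallel edges are allowed only into $t$, where they arise from the collapse defined below. We write $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ for the edges entering and leaving $v$.

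A *model* $M$ on $G$ gives each node $v\neq s$ a function $f_v:\mathbb R^{\mathrm{In}(v)}\to\mathbb R$. The function $f=f_t$ is the *predictor*, and the edges into $t$ are its *inputs*. Setting $X_s=0$ produces the background sample $x'$, and setting $X_s=1$ produces the foreground sample $x$. Root features and noise variables are children of $s$. The quantity to be explained is $f(x)-f(x')$.

A *boundary* is a set of nodes $D$ that contains $s$, omits $t$, and contains the parents of its members. Its *cut* is the set of edges leaving $D$. The *collapsed model* $M_D$, on the graph $G_D$, merges all nodes outside $D$ into the sink. Its predictor is the function that those nodes compute from the values on the cut.

### 2.2 Axiomatic Attribution on a Causal Graph

Besides Wang et al. (2021), the closest work is the recursive Shapley value of Singal, Michailidis and Ng (2021) and Singal and Michailidis (2024). They characterize it by imposing Shapley's axioms at each node, on an auxiliary game defined from that node's inflow. DAG-SHAP (Sun et al., 2026) averages over topological orders of the edges and gives up conservation across cuts. PE-SHAP (Buleshnyi et al., 2026) takes the Shapley value of a game between mediators. In each case, the games or orders are chosen as part of the method. We know of no earlier characterization that obtains the depth-first order from conditions on models.

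Several ingredients come from cooperative game theory. Young (1985) replaced linearity by monotonicity in the characterization of Shapley (1953), and we use his induction. Khmelnitskaya and Yanovskaya (2007) removed additivity from the characterization of the Owen (1977) value. Our irrelevance axiom is the "null player out" property of Derks and Haller (1999). Using many null players to expose an arrival time is related to the theory of semivalues (Dubey, Neyman and Weber, 1981).

Formula (2) below is the levels value of Winter (1989) for a game on paths grouped by common prefixes. Characterizations of that value take the grouping as given and constrain the credit of individual players. They do not apply here, because an edge pools paths with different prefixes and our axioms see only the pooled credit.

## 3 Proposed Approach: Axioms on Models

### 3.1 Why Ignored Inputs Matter: Intuition

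Conservation fixes the total credit leaving a node $v$. If only one path reaches $v$, then $v$ has two states, and Young's argument determines how the total is divided. If several paths reach $v$, it has intermediate states. Conservation does not say which of them should be used in the division.

Now attach many ignored inputs to each parent of $v$. In a random depth-first search, the inputs attached to a parent are almost always partly updated at the moment that parent sends its message to $v$. A predictor that reads these inputs can therefore tell which path is active. We use such predictors to bound the given one from above, and we choose them to be symmetric enough for Young's argument to apply. The gap in the bound vanishes as the number of inputs grows. Since the original predictor ignores these inputs, its credits were determined all along.

### 3.2 Models as Games on Paths

Let $P_v$ be the set of paths from $s$ to $v$, with $P_s=\{\varepsilon\}$ holding the empty path. For $S\subseteq P_v$ and $e=(u,v)$, put $S/e=\{p\in P_u:pe\in S\}$. Define
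$$
X_s(\emptyset)=0,\qquad X_s(\{\varepsilon\})=1,\qquad X_v(S)=f_v\big((X_u(S/e))_{e=(u,v)}\big). \tag{1}
$$
This is the usual path-specific counterfactual (Pearl, 2001; Avin et al., 2005; Shpitser and Tchetgen Tchetgen, 2016). The *payoff* of the model is $w(S)=X_t(S)$. We write $\|w\|=\max_S|w(S)|$, and we write $S+p$ and $S-p$ for adding and removing a path.

A *rule* $\phi$ assigns a real credit $\phi_e(M)$ to every edge of every model, and depends on $M$ only through $G$ and $w$. We also write $\phi_e(w)$. Wang et al. likewise take attributions to be functions of the payoff. Their payoff on histories is determined by $w$ (Lemma 1), so this convention adds no assumption to theirs.

Order each $\mathrm{Out}(u)$ uniformly at random, independently across nodes. Order paths lexicographically by $\prec$, and let $B_p=\{q\in P_t:q\prec p\}$. By Lemma 1, Shapley Flow is
$$
\Phi_e(w)=\mathbb E\sum_{p\in P_t:\ e\in p}\big[w(B_p+p)-w(B_p)\big]. \tag{2}
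$$

### 3.3 Axioms

Only the first axiom concerns edges other than inputs.

- **Boundary consistency.** $\phi_e(M)=\phi_e(M_D)$ for every boundary $D$ and every edge $e$ in its cut.

- **Efficiency.** The credits of the inputs sum to $f(x)-f(x')$.

- **Symmetry.** If two inputs come from the same node and exchanging them leaves $f$ unchanged, they receive equal credit.

- **Irrelevance.** Adding an edge from a feature to $t$, which the predictor ignores, does not change the credits of the existing inputs.

  Given boundary consistency, this is the same as invariance to adding an unused feature as a child of an existing one.

- **Monotonicity.** Fix nondecreasing functions for all features. If $f-f'$ is nondecreasing in the input $e$, then $e$ receives at least as much credit under $f$ as under $f'$.

  This says nothing directly about models in which some feature has a non-monotone equation.

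Theorem 2 uses three further conditions.

- **Linearity.** With the feature equations fixed, credits are linear in $f$.
- **Dummy.** An input that $f$ ignores receives zero.
- **Nonnegativity.** If all functions in the model are nondecreasing, every input receives nonnegative credit.

Linearity and dummy are implied by the corresponding axioms of Wang et al.

### 3.4 Only Shapley Flow Satisfies the Axioms

**Theorem 1.** *A rule satisfies boundary consistency, efficiency, symmetry, irrelevance, and monotonicity if and only if it is Shapley Flow. If any one of these axioms is omitted, there is another solution.*

Without irrelevance, the linear solutions still approach Shapley Flow. Let $G^n$ be $G$ with $n$ new edges, called *probes*, from each feature to $t$. Let $M^n$ be the extension of $M$ to $G^n$ that ignores the probes.

**Theorem 2.** *For every graph $G$ there is a constant $C_G$ with the following property. Let $\phi$ satisfy boundary consistency, efficiency, linearity, dummy, symmetry, and nonnegativity. Then for every $n\ge1$, every payoff $w$ on $G^n$, and every edge $e$ of $G$,*
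$$
|\phi_e(w)-\Phi_e(w)|\le \frac{C_G\|w\|}{n+1}.
$$
*In particular, $\phi_e(M^n)\to\Phi_e(M)$ for every model $M$. The rate is optimal: for one such rule, one model $M$, and one edge $e$, we have $|\phi_e(M^n)-\Phi_e(M)|=1/(2(n+1))$ for all $n$.*

Theorem 1 and Lemma 3 give the following consequence.

**Corollary.** *Let $\phi\neq\Phi$ satisfy boundary consistency, efficiency, linearity, dummy, and symmetry. Then either $\phi$ can be changed by adding an ignored input, or it assigns negative credit in some model whose functions are all nondecreasing.*

The proofs are in Appendices A–D.

## 4 Worked Examples

Each alternative in the corollary occurs without the other. Appendix D checks the axioms for the two rules below.

### 4.1 Negative Credit in an Increasing System

Expand a payoff uniquely as $w(S)=\sum_T \hat w(T)\mathbf 1[T\subseteq S]$. For $T\ne\emptyset$, run a walk from $s$ that chooses uniformly among the outgoing edges used by paths in $T$. Let $\rho_e^T$ be the probability that it traverses $e$, and put
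$$
R_e(w)=\sum_{T\ne\emptyset}\hat w(T)\rho^T_e .
$$
This is the recursive Shapley value written in the unanimity basis, although our proofs use only the displayed definition.

Take features $X_a=X_b=X_s$ and $X_v=X_a+X_b$. The predictor has one input $z$ from $a$ and two inputs $c,d$ from $v$. Let
$$
f=\mathbf 1[y_z\ge1]\cdot\mathbf 1[\,y_d\ge2\ \text{ or }\ \min(y_c,y_d)\ge1\,].
$$
All functions are nondecreasing. Write $z,a_c,a_d,b_c,b_d$ for the indicators of the five paths. Then
$$
w=z\big[a_db_d+(a_c+b_c-a_cb_c)(a_d+b_d-2a_db_d)\big].
$$
Among the monomials that use $c$, both $za_ca_d$ and $zb_cb_d$ have coefficient $1$ and $\rho_c=1/4$. The rest use both edges into $v$, have $\rho_c=3/8$, and have coefficients summing to $-2$. Hence $R_c=-1/4$.

Under Shapley Flow, $c$ gains only when $z$ is updated before $v$ moves from $0$ to $1$, and $d$ is then updated before $c$. Hence $\Phi_c=1/8$.

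### 4.2 Dependence on Ignored Inputs

Call a graph *special* if $s$ has exactly two outgoing edges $(s,u)$ and $(s,v)$, where $v\neq t$ and $\mathrm{In}(v)=\{(s,v),(u,v)\}$. Write $a=(s,v)$ and $b=(s,u)(u,v)$. Let $E$ be the event that $(s,u)$ precedes $(s,v)$ and that $(u,v)$ is last in $\mathrm{Out}(u)$. On $E$, the order $\prec$ ends with all paths $bq$ followed by all paths $aq$, where $q$ ranges over the $v$–$t$ paths.

Define $\Psi$ by changing (2) on $E$ only. For each $q$ in depth-first order, switch $aq$ and $bq$ together, and credit the increment to the edges of $q$ in place of the two original increments. The edges of $a$ and $b$ keep their credits from (2). On all other graphs, let $\Psi=\Phi$.

Take $X_u=X_s$, $X_v=X_s+X_u$, two inputs $c,d$ from $v$, and $f=y_c^2y_d$. When $v$ moves from $\alpha$ to $\beta$, the expected credit of $c$ is $(\beta^2-\alpha^2)(\alpha+\beta)/2$. The moves $0\to1\to2$ give it $5$, while the single move $0\to2$ gives it $4$. In $M^n$ we have $\Pr(E)=1/(2(n+1))$. Therefore
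$$
\Phi_c(M^n)=\Phi_c(M)=5,\qquad \Psi_c(M^n)=5-\frac1{2(n+1)}. \tag{3}
$$

## 5 Discussion and Conclusion

Shapley Flow can be justified without adopting depth-first message passing in advance. It is forced by boundary consistency together with four conditions on the inputs of the predictor. The proof for a graph $G$ uses only graphs obtained from $G$ by collapsing and adding probes. Its auxiliary models have linear feature equations with positive coefficients.

Our theorem makes no claim about order-dependent payoffs that come from no model, where the theorem of Wang et al. continues to apply. On models, some additional axioms are unavoidable, and each of ours is needed. We have not optimized $C_G$, and the value from our proof can be exponential in the number of paths. We do not know its true growth, or whether Theorem 2 holds with monotonicity in place of linearity and nonnegativity.

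## A The Payoffs of Models

In the message-passing system of Wang et al., $s$ holds $1$ and each edge initially holds its tail's background value. Every other node holds its function evaluated on its incoming edges. Transmitting an edge replaces the edge's value by the current value of its tail. A *history* is a list of transmissions.

**Lemma 1.**

(a) *After a history $h$, node $v$ holds $X_v(S_v(h))$, where $S_v(h)$ consists of the paths in $P_v$ that are subsequences of $h$.*

(b) *Formula (2) is Shapley Flow.*

(c) *The payoff of $M_D$ is $w_D(S)=w(S^+)$, where $S^+$ consists of the $s$–$t$ paths of $G$ that extend a member of $S$.*

*Proof.* (a) Use induction in topological order. The claim holds at $s$. Let $e=(u,v)$. If $e$ does not occur in $h$, it holds $X_u(\emptyset)$, and $S_v(h)/e=\emptyset$. Otherwise, let $h'$ be the part of $h$ before the last occurrence of $e$. Then $e$ holds $X_u(S_u(h'))$, and $S_v(h)/e=S_u(h')$. Now apply (1).

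(b) The search makes one recursive call for each path from $s$. We claim that a path is a subsequence of the history so far exactly when its call has begun. If the call has begun, the path is clearly a subsequence.

Conversely, suppose $re$ is matched as a subsequence. By induction on length, the call for $r$ began before the matched occurrence of $e$. If that call has ended by this occurrence, it has already made the call for $re$. If it has not, acyclicity implies that this occurrence starts the call for $re$. This proves the claim.

By (a), the change in output on completing $p$ is $w(B_p+p)-w(B_p)$. Shapley Flow credits this change to every edge of $p$. The set $B_p$ depends only on the orders used along $p$, at distinct nodes. Redrawing the orders on each visit therefore gives the same expectation.

(c) For $v\notin D$, let $S_v^+$ consist of the paths in $P_v$ that extend a member of $S$. For $e=(u,v)$, the set $S_v^+/e$ equals $S/e$ if $u\in D$, and equals $S_u^+$ otherwise. By induction, $X_v(S_v^+)$ is the value computed at $v$ when each cut edge $e=(u,\cdot)$ holds $X_u(S/e)$. Take $v=t$. ∎

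**Lemma 2 (encoding).** *Fix $v\ne t$ and $p\in P_v$. There are linear feature equations with positive coefficients such that:*

(a) *$S\mapsto X_u(S)$ is injective for every $u\ne t$.*

(b) *If $A\subseteq P_v-p$, then $X_v(A)$ is an even integer and $X_v(A+p)=X_v(A)+1$.*

(c) *Every function $w:2^{P_t}\to\mathbb R$ is the payoff of a predictor $f_w$, which is linear in $w$. For an input $e=(u,t)$, if $w$ is independent of $S/e$, then $f_w$ ignores $e$. If $w$ is nondecreasing in $X_u(S/e)$, then $f_w$ is nondecreasing in $e$. If $w$ is symmetric in two parallel inputs, so is $f_w$.*

*Proof.* Give the edges of $p$ coefficient $1$. Number the other edges not entering $t$ by $j=0,1,\dots$, and give edge $j$ coefficient $2^{2^j}$. Then $X_u(S)$ is the sum, over $q\in S$, of the product of the coefficients along $q$.

Distinct paths in $P_u$ have distinct sets of edges outside $p$. Otherwise, the difference of their indicator vectors would be a nonzero circulation supported on the path $p$, which is impossible. Their products are therefore distinct powers of two. In $P_v$, the product $1$ belongs to $p$. This proves (a) and (b).

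For (c), note that $S\mapsto(S/e)_{e\in\mathrm{In}(t)}$ is a bijection onto the product of the corresponding power sets. Let $f_w$ round each input $e=(u,t)$ down to the finite range of $X_u$, sending values below that range to its minimum. It then decodes $S/e$ using (a) and returns $w(S)$. The stated properties follow. ∎

We call these equations the *$p$-encoding*. By (c), the axioms can be applied to arbitrary set functions. In particular, applying monotonicity in both directions gives, for each input $e$,
$$
w-w'\text{ is independent of }S/e\quad\Longrightarrow\quad\phi_e(w)=\phi_e(w'). \tag{4}
$$

**Lemma 3.** *Linearity, dummy, and nonnegativity imply monotonicity.*

*Proof.* Suppose $g=f-f'$ is nondecreasing in $e$. Let $\bar y$ denote the inputs rounded to their finite ranges as above. The predictor $g(\bar y)$ has the same payoff as $g$. For large $L$, the predictor $g(\bar y)+L\sum_{a\ne e}\bar y_a$ is nondecreasing in every input, so it gives $e$ nonnegative credit. The added sum gives $e$ zero credit by dummy. Linearity completes the proof. ∎

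## B Proof of the Characterization

### B.1 No Other Rule Satisfies the Axioms

We use that $\Phi$ satisfies the axioms, which is proved independently in Section B.2.

**Conservation.** Efficiency and boundary consistency imply that every cut has total credit $f(x)-f(x')$. For a feature $v$, compare the boundary $D$ consisting of $v$ and its ancestors with the boundary $D\setminus\{v\}$. This gives
$$
\sum_{e\in\mathrm{Out}(v)}\phi_e=\sum_{e\in\mathrm{In}(v)}\phi_e. \tag{5}
$$
For $v=s$, the left side is $f(x)-f(x')$.

**Setting.** Fix $v\ne t$, and suppose that every node of $G$ other than $v$ and $t$ is an ancestor of $v$. We work on $G^n$ with $n\ge1$. The outgoing edges of $v$, including its probes, are inputs $c_1,\dots,c_k$. Put $Q=P_v$ and $m=|Q|$. The number $m$ does not depend on $n$.

Write a set $S$ of $s$–$t$ paths as a *state* $(Z;A_1,\dots,A_k)$. Here $Z$ consists of its paths avoiding $v$, and $A_j=S/c_j\subseteq Q$. A payoff has *type* $I\subseteq[k]$ if it depends only on $Z$ and $(A_j)_{j\in I}$, and is invariant under permuting those $A_j$. A payoff is *balanced* if it is a sum of payoffs that each have a type.

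For $p\in Q$, a state is *$p$-aligned* if $A_1-p=\dots=A_k-p$. In the random order, the paths $pc_1,\dots,pc_k$ form an interval. Let $Z_p$ be the set of paths avoiding $v$ that precede this interval. Throughout the interval, the state is $p$-aligned and has first coordinate $Z_p$. Each step adds $p$ to one $A_j$.

**Lemma 4 (reading the active path).** *There is a deterministic map $\pi$ from sets $Z$ to $Q$ such that $\Pr[\pi(Z_p)\ne p]\le 2/(n+1)$ for every $p\in Q$.*

*Proof.* If $v=s$, then $Q$ is a singleton and there is nothing to prove. Otherwise, let $r$ be a path from $s$ to a feature $u\neq v$. Call $r$ *open* in $Z$ if $Z$ contains some, but not all, of the $n$ extensions of $r$ by a probe at $u$.

Choose a longest open path, breaking ties in a fixed way, or choose $\varepsilon$ if none is open. If its endpoint has an edge to $v$, append that edge to obtain $\pi(Z)$. There is at most one such edge, since $v\neq t$. In the remaining case, let $\pi(Z)$ be a fixed member of $Q$.

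If $r$ is not a prefix of $p$, the two paths diverge, because $r$ does not visit $v$. All extensions of $r$ then lie on the same side of the interval for $p$. Thus every path open in $Z_p$ is a proper prefix of $p$.

Write $p=re$. If $r=\varepsilon$, no path is open and $\pi(Z_p)=p$. Otherwise, $r$ is open unless $e$ comes first or last among itself and the $n$ probes at its tail. That event has probability $2/(n+1)$. When $r$ is open, it is the longest open path, so $\pi(Z_p)=p$. ∎

**Lemma 5 (a balanced upper bound).** *Let $w$ be a payoff on $G^n$, and put $K=2(2^m+2)\|w\|$. There are a balanced payoff $b$ and a payoff $H$ of type $[k]$, with $0\le H\le3k2^m$, such that for every $i$:*

(a) *Every rule satisfying monotonicity has $\phi_{c_i}(w)\le\phi_{c_i}(b+KH)$.*

(b) *$\Phi_{c_i}(b+KH)\le\Phi_{c_i}(w)+C_m\|w\|/(n+1)$, where $C_m$ depends only on $m$.*

*Proof.* When defining a function at a state $(Z;A_1,\dots,A_k)$, put $p=\pi(Z)$, and let "aligned" mean $p$-aligned.

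*Construction of $b$.* For $U\subseteq Q-p$ and $J\subseteq[k]$, let $U^J$ be the $k$-tuple with $U+p$ in the positions of $J$ and $U$ elsewhere. Put $J_U=\{j:A_j=U+p\}$, and define
$$
b=\sum_{U\subseteq Q-p}\big[w(Z;U^{J_U})-w(Z;U^{\emptyset})\big]+g_*,
\qquad
g_*=\mathbf 1[\text{aligned}]\;w\big(Z;(A_1-p)^{\emptyset}\big).
$$
At an aligned state, only $U=A_1-p$ can contribute to the sum, so $b=w$ there. Everywhere, $|b|\le(2^m+1)\|w\|$. Hence $2\|b-w\|\le K$.

Möbius inversion gives coefficients $a_I(Z,U)$ with
$$
w(Z;U^J)-w(Z;U^\emptyset)=\sum_{\emptyset\ne I\subseteq J}a_I(Z,U).
$$
Consequently,
$$
b=g_*+\sum_{I\ne\emptyset}g_I,\qquad g_I=\sum_{U\subseteq Q-p}a_I(Z,U)\prod_{j\in I}\mathbf 1[A_j=U+p]. \tag{6}
$$
Since $p$ depends only on $Z$, the function $g_I$ has type $I$, and $g_*$ has type $[k]$. Thus $b$ is balanced.

*Construction of $H$.* Sort the subsets of $Q$ by their values of $X_v$ in the $p$-encoding. Let $\mathrm{rk}_p(A)\in\{0,\dots,2^m-1\}$ be the rank of $A$. By Lemma 2(b), the sets $U$ and $U+p$ have consecutive ranks $2l$ and $2l+1$ whenever $p\notin U$. Put $r_j=\mathrm{rk}_p(A_j-p)$ and $\chi_j=\mathbf 1[p\in A_j]$, and define
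$$
H=\sum_jr_j+k\min_jr_j+\mathbf 1[\text{not aligned}]\sum_j\chi_j .
$$
This has type $[k]$ and lies in $[0,3k2^m]$.

Increase the rank of $A_i$ by one, keeping the other coordinates fixed. There are two kinds of step.

1. The step adds $p$ to $A_i$. The $r_j$ and the alignment do not change. So $H$ is unchanged if the state is aligned, and rises by $1$ otherwise.

2. The step changes $\chi_i$ from $1$ to $0$ and raises $r_i$ by $2$. The first term of $H$ rises by $2$, and the second does not fall. The third falls by at most $1$, unless the step goes from an unaligned state to an aligned one. In that case, $r_i$ was the unique minimum. The second term then rises by $2k$, while the third falls by at most $k$.

Thus $H$ is unchanged when $p$ is added at an aligned state, and rises by at least $1$ on every other step.

*Proof of (a).* Let $d=b-w+KH$. When $p$ is added at an aligned state, $d$ is unchanged, because $b=w$ at both ends. On every other step, $d$ changes by at least $K-2\|b-w\|\ge0$.

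Therefore, for each fixed $p\in Q$, the function $d_p=\mathbf 1[\pi(Z)=p]\,d$ is nondecreasing in $\mathrm{rk}_p(A_i)$. For any payoff $g$, realize both $g$ and $g+d_p$ in the $p$-encoding. Lemma 2(c) and monotonicity give $\phi_{c_i}(g)\le\phi_{c_i}(g+d_p)$. Starting from $w$ and adding the $d_p$ one at a time proves (a).

*Proof of (b).* If $\pi(Z_p)=p$, then $b-w$ vanishes and $H$ is constant throughout the interval for $p$. Any increment of $b-w$ is at most $K$. So Lemma 4 gives
$$
\Phi_{c_i}(b-w)\le \frac{2mK}{n+1}.
$$
By symmetry, $\Phi_{c_i}(H)=k^{-1}\sum_j\Phi_{c_j}(H)$. The $k$ increments in the interval for $p$ telescope. Their sum is zero if $\pi(Z_p)=p$, and is at most $3k2^m$ otherwise. Hence
$$
\Phi_{c_i}(H)\le \frac{6m2^m}{n+1}.
$$
Linearity of $\Phi$ gives (b). ∎

**Proof of uniqueness.** Let $\phi$ satisfy the five axioms. The *depth* of a node is the length of a longest path from $s$ to it. Collapsing and adding probes preserve the depths of the remaining nodes other than $t$. We prove $\phi_e=\Phi_e$, for all models simultaneously, by induction on the depth of the tail $v$ of $e$.

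By boundary consistency, we may collapse everything except $v$ and its ancestors. This puts us in the setting above. By (5) and the induction hypothesis, or by efficiency if $v=s$, every payoff $g$ on $G^n$ satisfies
$$
\sum_{i=1}^k\phi_{c_i}(g)=\sum_{i=1}^k\Phi_{c_i}(g). \tag{7}
$$
The corresponding identity also holds on $G$.

We first show that $\phi_{c_i}(g)=\Phi_{c_i}(g)$ for all $i$ when $g$ is balanced. Following Young, use induction on the number of terms in a representation of $g$ as a sum of payoffs with types. Let $J$ be the intersection of their types, with $J=[k]$ for the empty sum.

If $i\notin J$, some term is independent of $A_i$. By (4), deleting that term changes neither $\phi_{c_i}$ nor $\Phi_{c_i}$, so these agree by induction. The payoff $g$ is symmetric in the positions of $J$. Each of the two rules therefore gives equal credit to all $c_i$ with $i\in J$. Equation (7) shows that these common values agree.

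Now let $w$ be the payoff of $M^n$. Its norm does not depend on $n$. Let $c$ be an outgoing edge of $v$ in $G$. Irrelevance, Lemma 5, and the result for balanced payoffs give
$$
\phi_c(M)=\phi_c(w)\le\phi_c(b+KH)=\Phi_c(b+KH)\le\Phi_c(M)+\frac{C_m\|w\|}{n+1}.
$$
Letting $n\to\infty$ gives $\phi_c(M)\le\Phi_c(M)$ for each such $c$. The sums over $c$ are equal, so equality holds for each one. ∎

### B.2 Shapley Flow Is a Solution

*Efficiency.* Every $s$–$t$ path contains exactly one input. For each order, the increments in (2) telescope to $w(P_t)-w(\emptyset)$.

*Boundary consistency.* We use the argument of Wang et al. in path notation. The extensions of a path $r$ of $G_D$ form an interval of $\prec$, and these intervals appear in the order induced on $G_D$. By Lemma 1(c), the increments in this interval sum to the increment of $r$ for $w_D$. A cut edge lies on an extension of $r$ exactly when it lies on $r$. So its credit is the same in both models, for each order.

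*Symmetry.* Exchanging the two inputs preserves the payoff and the distribution of the order.

*Irrelevance.* The new paths never affect the payoff, and the relative order of the old paths has the same distribution as before.

*Monotonicity.* With nondecreasing feature equations, each $X_u(S)$, for $u\neq t$, is nondecreasing in $S$. Adding a path that ends in $e$ can only raise the input $e$, and it leaves the other inputs fixed. Every increment of $f-f'$ credited to $e$ is therefore nonnegative.

Linearity, dummy, and nonnegativity also follow directly from (2). ∎

## C Proof of the Convergence Rate

Let $\phi$ satisfy the hypotheses of Theorem 2. By Lemma 3, it satisfies monotonicity. We prove the bound, for all graphs simultaneously, by induction on the depth of the tail $v$ of $e$.

For every boundary $D$, we have $(G^n)_D=(G_D)^n$ and $\|w_D\|\le\|w\|$. We may therefore assume the setting of Section B.1, with $e=c_i$. Define the linear functionals
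$$
\delta_j=\phi_{c_j}-\Phi_{c_j},\qquad \lambda=\sum_{j=1}^k\delta_j,
$$
and put $\|g\|_\Delta=\max_{Z,A}|g(Z;A,\dots,A)|$.

If $v=s$, then $\lambda=0$ by efficiency. Otherwise, (5) expresses $\lambda(g)$ as the sum of $\phi_a(g)-\Phi_a(g)$ over $a\in\mathrm{In}(v)$. These are edges of $G$ whose tails have smaller depth. Collapse $v$ into the sink. By Lemma 1(c), the resulting payoff has norm $\|g\|_\Delta$. Boundary consistency and the induction hypothesis give
$$
|\lambda(g)|\le \frac{C'\|g\|_\Delta}{n+1}, \tag{8}
$$
where $C'$ depends only on $G$.

Suppose $g$ has type $I$. Dummy and symmetry give $\delta_i(g)=0$ for $i\notin I$, and $\delta_i(g)=\lambda(g)/|I|$ for $i\in I$. Take $b,H,K$ from Lemma 5. By (6),
$$
\delta_i(H)=\frac{\lambda(H)}k,\qquad \delta_i(b)=\lambda(\tilde b),\quad\text{where }\ \tilde b=\frac{g_*}k+\sum_{I\ni i}\frac{g_I}{|I|}.
$$

Evaluate $\tilde b$ at $(Z;A,\dots,A)$, with $p=\pi(Z)$. If $p\notin A$, all the $g_I$ vanish. If $p\in A$, the last sum equals $\sum_{I\ni i}a_I(Z,A-p)/|I|$. This is the ordinary Shapley value of player $i$ in the game $J\mapsto w(Z;(A-p)^J)$. It is an average of differences of values of $w$, so its absolute value is at most $2\|w\|$. Thus $\|\tilde b\|_\Delta\le3\|w\|$.

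Lemma 5 and (8) now give
$$
\delta_i(w)\le\delta_i(b)+K\delta_i(H)+\frac{C_m\|w\|}{n+1}
\le\frac{3C'\|w\|+3C'2^mK+C_m\|w\|}{n+1}.
$$
The numerator is a multiple of $\|w\|$ that does not depend on $n$, $k$, or $\phi$. Applying the same bound to $-w$ completes the induction.

For optimality, use (3) and the properties of $\Psi$ proved next. ∎

## D Each Axiom Is Needed

For each axiom of Theorem 1, we give a rule other than $\Phi$ that satisfies the remaining four.

**Efficiency.** Use the zero rule.

**Symmetry.** Use (2) with every $\mathrm{Out}(u)$ ordered by its labels. The other arguments of Section B.2 hold for this fixed order. On two parallel edges from $s$ to $t$, with $f=y_cy_d$, the credits are $0$ and $1$.

**Boundary consistency.** Use (2) with a uniformly random order of all $s$–$t$ paths. The other arguments of Section B.2 are unchanged. Take one input from $s$ and two from a feature $X_v=X_s$, and let $f$ be their product. This rule gives the first input $1/3$, while $\Phi$ gives it $1/2$.

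**Monotonicity.** Use the rule $R$ of Section 4.1. It is linear by definition. Each walk ends through exactly one input, and $\sum_{T\ne\emptyset}\hat w(T)=w(P_t)-w(\emptyset)$, so $R$ is efficient. Exchanging symmetric inputs preserves the coefficients and exchanges the walks, which gives symmetry. No set $T$ with $\hat w(T)\neq0$ uses an ignored input, which gives dummy and irrelevance.

Under collapse, $\mathbf 1[T\subseteq S]$ becomes $\mathbf 1[T_D\subseteq S]$, where $T_D$ consists of the paths of $T$ truncated after their cut edges. The sets $T$ and $T_D$ use the same outgoing edges at every node of $D$. Their walks therefore agree through the cut, which gives boundary consistency. Section 4.1 shows that $R\ne\Phi$.

**Irrelevance.** Use the rule $\Psi$ of Section 4.2. It is linear, and the modified increments have the same total as those they replace. Each $q$ contains exactly one input, so $\Psi$ is efficient. Exchanging parallel inputs preserves $E$, which gives symmetry. Every increment credited to an input changes only that input, and can only raise it when the feature equations are nondecreasing. This gives dummy, nonnegativity, and monotonicity.

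For boundary consistency, note that $G_D$ is special exactly when $G$ is special and $v\in D$. In that case, $E$ is the same event in both graphs, and the modified increments telescope over extensions as in Section B.2. If $G$ is special and $v\notin D$, then no cut edge lies on a $v$–$t$ path. So $\Psi=\Phi$ on the cut in both graphs. The same holds when $G$ is not special.

Equation (3) shows that $\Psi\neq\Phi$. This completes the proofs of Theorems 1 and 2. ∎
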